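\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}{\mathsf{p}}
\newcommand{\ix}{\mathsf{x}}
\newcommand{\iy}{\mathsf{y}}
\newcommand{\iz}{\mathsf{z}}

\title{Subquadratic Alphabetic Coding with Exponential Costs\\
of Fixed Base $1/2<a<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $a\in(0,1)$, Baer's dynamic program finds an alphabetic binary tree
minimizing $\log_a\sum_{i=1}^n w(i)a^{l(i)}$ in $O(n^3)$ time and $O(n^2)$
space. For every fixed $a\in(1/2,1)$, this note reduces the problem to
$(\max,+)$-convolution, using linear space outside the convolution routine.
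An exactly optimal tree can consequently be found in $O(n^{1.999})$ expected
time on a real RAM. If $a$ is also rational, it can be found deterministically
in $O(n^{1.99975})$ time for polynomially bounded integer weights, and in
$nU^{O(1)}\log^{O(1)}n$ time for integer weights at most $U$. Conversely, for
each such rational $a$, an $O(n^\beta)$ algorithm for polynomially bounded
integer weights would compute convolutions of polynomially bounded integers
in $n^{1+\beta/2}\log^{O(1)}n$ time. For $a\le1/2$ we record only a slightly
subcubic bound that follows from known techniques.
\end{abstract}

\section{Introduction}

Search procedures that ask threshold questions, and prefix codes that preserve
order, are both described by binary trees with ordered leaves. Items
$1,\ldots,n$ carry weights $w(i)\ge0$, not all zero, and $l(i)$ denotes the
depth of item $i$.

\begin{definition}
A binary tree is \emph{alphabetic} if each internal node has two children and
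the leaves, read from left to right, are $1,\ldots,n$.
\end{definition}

For the cost $\sum_i w(i)l(i)$, the $O(n^3)$ method of Gilbert and
Moore~\cite{GM} was improved to $O(n^2)$ by Knuth~\cite{Knuth} and to
$O(n\log n)$ by Hu and Tucker~\cite{HT}. Our subject is Campbell's exponential
cost~\cite{Campbell},
\begin{equation}\label{cost}
L_a=\log_a V,\qquad V=\sum_{i=1}^n w(i)a^{l(i)}.
\end{equation}
Hu, Kleitman and Tamaki~\cite{HKT} extended the Hu--Tucker procedure to $a>1$.
For $a<1$, minimizing $L_a$ means maximizing the \emph{value} $V$. When the
weights are probabilities, $V$ is the chance that a search finishes before a
geometrically distributed deadline.

Baer~\cite[Theorem~1]{Baer} solved the case $a<1$ in $O(n^3)$ time and $O(n^2)$
space, by tabulating the optimal value $W_{j,k}$ of every range of items:
\begin{equation}\label{dp}
W_{j,j}=w(j),\qquad W_{j,k}=a\max_{j<s\le k}\,(W_{j,s-1}+W_{s,k}).
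\end{equation}
His examples with $a=0.6$ show that neither Knuth's speedup nor the Hu--Tucker
procedure carries over. Fujiwara and Jacobs~\cite{FJ} later treated arbitrary
depth costs in $O(n^4)$ time, and \cite{BDV} surveys the area. We know of no
faster published exact algorithm for \eqref{cost} with $a<1$.

The \emph{convolution} of sequences $A$ and $B$ will always mean the sequence
$C[k]=\max_{i+j=k}(A[i]+B[j])$. Bremner et al.~\cite{Bremner} reduce a
convolution of length $m$ to $O(\sqrt m)$ $(\max,+)$-products of square
matrices of order $O(\sqrt m)$. Alman and Vassilevska
Williams~\cite[Theorem~2]{AVW} recently showed how to compute such a product of
order $k$ in $O(k^{2.998})$ expected time for real entries, by a Las Vegas
algorithm, and in $O(k^{2.9995})$ deterministic time for integers of absolute
value $k^{O(1)}$. The corresponding times for convolution are therefore
\begin{equation}\label{convtime}
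O(m^{1.999})\qquad\text{and}\qquad O(m^{1.99975}).
\end{equation}
Applied directly to \eqref{dp}, the new matrix products give an exponent just
below $3$ (Remark~\ref{valiant}). Any method that fills the whole table needs
quadratic time.

This note goes below quadratic time for every fixed $a\in(1/2,1)$, the part of
$(0,1)$ in which $L_a$ obeys R\'enyi entropy bounds~\cite{Baer}.
Section~\ref{sec:main} shows that an $O(m^\gamma)$ algorithm for convolution,
with $\gamma>1$, yields an optimal tree in $O(n^\gamma)$ time. The two later
sections take $a$ rational and the weights integral. Section~\ref{sec:small}
gives an exact algorithm that runs in $n^{1+o(1)}$ time when the weights are
$n^{o(1)}$. Section~\ref{sec:hard} shows that the same running time for
polynomially bounded weights would bring the second bound in \eqref{convtime}
down to $m^{3/2+o(1)}$. This is an obstacle to any near-linear replacement for
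the Hu--Tucker procedure. The bounds are asymptotic: their constants depend on
$a$, are large, and grow without limit as $a$ decreases to $1/2$.

Several ingredients are borrowed. Viewing codewords as dyadic intervals is
classical~\cite{GM,Yeung}. Inequality \eqref{growth} below adapts the
Fibonacci argument for the depth of Huffman trees~\cite{KN}. Grouping items by
the size of their weights was used for the linear cost by Klawe and
Mumey~\cite{KM} and by Larmore and Przytycka~\cite{LP}. Dynamic programs for
knapsack and tree sparsity were reduced to convolution by Cygan et
al.~\cite{CMWW}, and the use of nearly concave sequences comes from Bringmann
and Cassis~\cite{BC}.

\section{Optimal Trees by Convolution}\label{sec:main}

Except in Remark~\ref{valiant}, $a\in(1/2,1)$ is fixed. When $a$ is rational,
$q$ denotes its denominator. Let $r$ be the positive root of $r^2=a(r+1)$.
Since $2a>1$, we have $r>1$.

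\begin{definition}
A \emph{cell} of \emph{level} $e\in\{0,1,\ldots\}$ is an interval
$[k2^{-e},(k+1)2^{-e})$ with $k\in\Z$. A \emph{packing} of a range of items in
$[s,t)$ assigns them disjoint cells inside $[s,t)$, in left-to-right order. If
item $i$ receives level $e(i)$, the packing has value $\sum_i w(i)a^{e(i)}$.
\end{definition}

In a tree, give the root the cell $[0,1)$ and give the children of each node
the two halves of its cell. The leaves then form a packing of value $V$.
Conversely, a packing of all items in $[0,1)$ describes a binary tree that may
have nodes with one child, and contracting these nodes does not lower the
value. Hence no packing in $[0,1)$ is better than an optimal tree.

It follows that a run of zero weights can be replaced by a single zero without
changing the optimum. In one direction, discard all cells of the run but one.
In the other, replace the zero leaf by any tree on the run. We therefore assume
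that no two zero weights are adjacent and that $n\ge2$.

For a node $v$, let $W(v)$ be the value of its subtree with depths measured
from $v$. Thus $W(v)=a(W(v')+W(v''))$ if $v$ has children $v',v''$. If the
subtree is moved into a cell of level $e$, it contributes $a^eW(v)$. For a
range $I$ we write $w(I)=\sum_{i\in I}w(i)$.

\begin{lemma}\label{exchange}
In an optimal tree, let $u$ be a node of depth $d$, and let $v$ be an internal
node of depth $d+1$ that is not a child of $u$. If every leaf lying between
their subtrees has depth at least $d+1$, then $W(v)\le W(u)$.
\end{lemma}

\begin{proof}
The space between $u$ and $v$ is filled by some number $k$ of nodes of depth
$d+1$. Together with $u$ and $v$, they cover $k+3$ consecutive cells of level
$d+1$. Give one of these cells to each of $u$, the $k$ nodes and the two
children of $v$, keeping their order. The value changes by
$(1-a)a^d(W(v)-W(u))$, which cannot be positive.
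\end{proof}

The next lemma says that the heavy items of a range are almost as shallow as
any of its items. It also bounds the space that the range occupies.

\begin{lemma}\label{window}
In an optimal tree, let $I$ be a range of items with largest weight $M>0$ and
smallest depth $d$. Then
\begin{enumerate}
\item[(i)] $l(i)\le d+3+\log_r(4M/w(i))$ for each $i\in I$ with $w(i)>0$;
\item[(ii)] $\sum_{i\in I}2^{d-l(i)}\le 43\,w(I)/M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v_h$ be the ancestor $h$ levels above a leaf $i$. We claim that
\begin{equation}\label{growth}
W(v_h)\ge a^2\max\{1,r^{h-2}\}\,w(i).
\end{equation}
For $h\le2$ this follows from $W(v_h)\ge a^hw(i)$. For $h\ge3$ the node
$v_{h-2}$ is internal, so by Lemma~\ref{exchange} the sibling of $v_{h-1}$ has
value at least $W(v_{h-2})$. Hence $W(v_h)\ge a(W(v_{h-1})+W(v_{h-2}))$, and
\eqref{growth} follows by induction from $r^2=a(r+1)$.

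(i) We may assume $l(i)\ge d+2$. Let $u$ be an item of $I$ of depth $d$ nearest
to $i$, and let $v$ be the ancestor of $i$ at depth $d+1$.
Lemma~\ref{exchange} applies to $u$ and $v$, so
$a^2r^{l(i)-d-3}w(i)\le W(v)\le w(u)\le M$. Now use $a^2>1/4$.

(ii) The nodes of depth $d$ whose subtrees meet $I$ occupy consecutive cells,
and the sum in (ii) is at most their number. Call such a node \emph{light} if
its leaves all lie in $I$ and have total weight less than $M/8$. At most
$2+8w(I)/M$ of the nodes are not light. One of these, say $v$, contains an item
of weight $M$, so $W(v)\ge a^2M$ by \eqref{growth}.

Suppose that four consecutive nodes are light. Move them to level $d+1$, inside
the two of their four cells that are farther from $v$. This loses less than
$(1-a)a^dM/2$. Shift the nodes between them and $v$ by two cells, away from
$v$. Three consecutive cells of level $d$ are now available to $v$. As $d\ge1$,
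they contain a cell of level $d-1$, and moving $v$ there gains
$(1-a)a^{d-1}W(v)\ge(1-a)a^{d+1}M$. Since $a>1/2$, the gain exceeds the loss, a
contradiction. The number of nodes is therefore at most
$4(2+8w(I)/M)+3\le43\,w(I)/M$.
\end{proof}

The algorithm considers only the following nested ranges.

\begin{definition}
The range $\{1,\ldots,n\}$ is the \emph{root block}. Let $S$ be a block with
largest weight $M_S$. Its \emph{top items} are those of weight greater than
$M_S/2$. Its \emph{parts} are the individual top items and the maximal runs of
other items. Each part with at least two items is again a block, a \emph{child}
of $S$. We put $N_S=\lceil43\,w(S)/M_S\rceil$.
\end{definition}

Every block has $M_S>0$, because zero weights are not adjacent. There are at
most $n$ blocks, since each has a top item of its own. The largest weight at
least halves from a block to a child, so $\sum_{S\ni i}w(i)/M_S\le2$ for every
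item $i$. Summing over $i$ gives
\begin{equation}\label{total}
\sum_S N_S=O(n).
\end{equation}

Put $c=3+\lfloor\log_r8\rfloor$ and $\Gamma=2^{-c}\Z$.

\begin{definition}
A \emph{table} of \emph{size} $N$ is a function
$F:\Gamma^2\to[0,\infty)\cup\{-\infty\}$ such that $F(s+1,t+1)=F(s,t)$, and
$F(s,t)=-\infty$ unless $0<t-s\le N$. The \emph{product} of two tables is
\[
(F\otimes G)(s,t)=\max_{x\in\Gamma}\,\bigl(F(s,x)+G(x,t)\bigr).
\]
\end{definition}

A table of size $N$ is stored in $4^cN$ words. The product is associative, and
sizes add under it. For fixed $s,x,t\in\Gamma\cap[0,1)$, the quantity
\begin{equation}\label{residue}
\max_{k\in\Z}\bigl(F(s,x+k)+G(x+k,t+m)\bigr)
=\max_{k\in\Z}\bigl(F(s,x+k)+G(x,t+m-k)\bigr)
\end{equation}
is a convolution, indexed by $m$. A product of total size $N$ thus costs
$8^c=O(1)$ convolutions of length $O(N)$, in which a sufficiently negative
number can stand for $-\infty$. The algorithm is given in Fig.~\ref{proc}.

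\begin{figure}[ht]
\hrule\medskip
\centerline{\bf Procedure for Building an Optimal Tree from Block Tables}
\begin{enumerate}
\item Find the blocks, their parts and the numbers $N_S$.
\item For each item $i$, form a table $X_i$ of size $1$. Set
$X_i(s,t)=a^ew(i)$ if $[s,t)$ is a cell of level $e\le c$, and
$X_i(s,t)=-\infty$ otherwise.
\item Process each block $S$ after its children. Let $P_S$ be the
left-to-right product of the tables of its parts, using $X_i$ for a single
item $i$ and $Q_R$ for a child $R$. Then form the table $Q_S$ of size $N_S$,
in decreasing order of $t-s$, by
\[
Q_S(s,t)=\max\{P_S(s,t),\;a\,Q_S(2s,2t)\}\qquad(0<t-s\le N_S).
\]
\item Trace back the entry $Q_S(0,1)$ of the root block and output the
resulting tree.
\end{enumerate}
\hrule
\caption{The algorithm of Theorem~\ref{main}.}\label{proc}
\end{figure}

\begin{theorem}\label{main}
Fix $a\in(1/2,1)$ and $\gamma\in(1,2]$.
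\begin{enumerate}
\item[(i)] Suppose that real sequences of length $m$ can be convolved in
$O(m^\gamma)$ (expected) time on a real RAM. Then an optimal alphabetic tree
for nonnegative real weights can be found in $O(n^\gamma)$ (expected) time,
using $O(n)$ space besides the work space of the convolution routine.
\item[(ii)] If $a$ is rational and the weights are integers bounded by
$n^{O(1)}$, the same holds on a word RAM with $O(\log n)$-bit words. In this
case the routine need only handle integers of absolute value $m^{O(1)}$.
\end{enumerate}
In particular, by \eqref{convtime}, there is a Las Vegas algorithm with
expected time $O(n^{1.999})$ in case \textup{(i)}, and a deterministic
algorithm with time $O(n^{1.99975})$ in case \textup{(ii)}.
\end{theorem}

\begin{proof}
\emph{Correctness.} By induction, each finite entry $P_S(s,t)$ or $Q_S(s,t)$ is
the value of a packing of $S$ that fills $[s,t)$. Indeed, a product
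concatenates packings, and halving all coordinates multiplies the value of a
packing by $a$. So the entry $(0,1)$ of the root block, if finite, is the value
of a tree. We must show that it is at least the optimum.

Fix an optimal tree. For a block $S$, let $d_S$ be its smallest depth, let
$[\sigma_S,\tau_S)$ be the union of its cells, and let
$V_S=\sum_{i\in S}w(i)a^{l(i)}$. We first show, from the root down, that the
endpoints of all parts of $S$ lie in $2^{-d_S}\Gamma$. Such an endpoint belongs
either to a top item or to $S$ itself. Top items have depth at most $d_S+c$ by
Lemma~\ref{window}(i). The endpoints of the root block are $0$ and $1$. Those
of any other block $S$ lie in $2^{-d_{S'}}\Gamma$, where $S'$ is its parent,
and $2^{-d_{S'}}\Gamma\subseteq2^{-d_S}\Gamma$ because $d_{S'}\le d_S$. This
proves the assertion. In particular, every single-item part of $S$ has depth
between $d_S$ and $d_S+c$.

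Next we show, from the children up, that
\begin{equation}\label{complete}
Q_S(2^d\sigma_S,2^d\tau_S)\ge a^{-d}V_S
\quad\text{whenever }0\le d\le d_S\text{ and }
\sigma_S,\tau_S\in2^{-d}\Gamma .
\end{equation}
Multiply the endpoints of the parts of $S$ by $2^{d_S}$, and use them as the
intermediate points in the product $P_S$. A single item $i$ contributes
$a^{l(i)-d_S}w(i)$. A child $R$ contributes at least $a^{-d_S}V_R$, by
\eqref{complete} for $R$. Hence
$P_S(2^{d_S}\sigma_S,2^{d_S}\tau_S)\ge a^{-d_S}V_S$. By
Lemma~\ref{window}(ii), $2^{d_S}(\tau_S-\sigma_S)\le N_S$, so $Q_S$ satisfies
the same inequality. Applying the second term of the rule for $Q_S$ a further
$d_S-d$ times gives \eqref{complete}. For the root block and $d=0$, this is the
required bound.

\emph{Time and space.} Step~1 takes linear time. Each block is a subtree of the
max-heap-ordered Cartesian tree of the weights, and its top items form a
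connected set containing the root of that subtree. The numbers $N_S$ are found
from prefix sums by repeated addition, within the bound \eqref{total}.

Let $K_S$ be the total size of the factors of $P_S$. By \eqref{total},
$\sum_SK_S=O(n)$. To multiply a list of tables of total size $K$, choose a
factor such that the lists on its two sides each have size at most $K/2$.
Multiply those lists recursively, and finish with at most two products. At
recursion depth $k$ the lists have size at most $K/2^k$ each and at most $K$ in
total, so they cost $O(K(K/2^k)^{\gamma-1})$. These costs sum to $O(K^\gamma)$,
and $O(K)$ space suffices. Forming $Q_S$ from $P_S$ takes $O(N_S)$ time. Steps
2 and 3 therefore take $O(n^\gamma)$ time, and all the tables $X_i$, $P_S$,
$Q_S$ fit in $O(n)$ space.

Step~4 traces one entry in each block. Follow the rule for $Q_S$ until it
selects an entry of $P_S$. Recompute the partial products at the top of the
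recursion, find the maximizing intermediate points by scanning, discard the
partial products, and recurse on both sides. The same estimate gives
$O(K_S^\gamma)$ time and $O(K_S)$ space. The depth of item $i$ is the level
chosen in $X_i$ plus the number of doublings made in the blocks containing $i$.
The tree is built from its depths in linear time. This proves (i).

\emph{Integer arithmetic.} Let the weights be integers at most $U=n^{O(1)}$.
Some leaf has depth at most $\log_2n$. By Lemma~\ref{window}(i), all items of
positive weight in an optimal tree have depth at most
$H=\lceil\log_2n+3+\log_r(4U)\rceil=O(\log n)$. Multiply the weights by $q^H$,
and round down after every multiplication by a power of $a$. All finite entries
are now integers bounded by $n^{O(1)}$, and each is at most the value of the
packing to which it traces back. The lower bounds $a^{l(i)-d_S}w(i)$ and
$a^{-d}V_S$ used in proving \eqref{complete} are integers, so rounding down
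preserves them. The output is therefore still optimal.

For lists of size $K\ge n^{\gamma-1}$ the entries are $K^{O(1)}$, so the given
routine applies. For smaller lists, convolve directly from the definition. Such
a list costs $O(K^2)$ including its recursive calls, and the maximal ones have
total size $O(n)$. Together they cost $O(n\cdot n^{\gamma-1})$. This proves
(ii).
\end{proof}

\begin{remark}\label{valiant}
Lemma~\ref{window} needs $a>1/2$, and we have no comparable algorithm for
$a\le1/2$. For every $a\in(0,1)$, however, Valiant's
method~\cite{Valiant}, in Okhotin's form~\cite{Okhotin}, evaluates \eqref{dp}
in $O(n^{2.998})$ expected time on a real RAM. To see this, pad the input so
that $n+1$ is a power of two, and write $Y(i,k)=W_{i+1,k}$ for
$0\le i<k\le n$.

Let $I<K$ be index ranges of the same length $m$, a power of two. Suppose $Y$
is known on all pairs in the smallest range containing $I\cup K$, except on
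$I\times K$. Suppose also that, for each $(i,k)\in I\times K$, we know the
maximum of $Y(i,j)+Y(j,k)$ over all $j$ between $I$ and $K$. If $m=1$, the
missing entry is immediate. Otherwise halve both ranges and treat $(I_2,K_1)$,
$(I_1,K_1)$, $(I_2,K_2)$, $(I_1,K_2)$ recursively, in that order. Before each
call, update the maxima by one matrix product for each half that lies between
the two in the call. By~\cite{AVW}, the time satisfies
$T(m)=4T(m/2)+O(m^{2.998})$. The whole table is obtained by solving the two
halves of $\{0,\ldots,n\}$ recursively and then making one such call.
\end{remark}

\section{Small Integer Weights}\label{sec:small}

When the weights are small, the sequences to be convolved can be made nearly
concave. Call $f$ \emph{$\Delta$-near concave} if
$\hat f-\Delta\le f\le\hat f$ for some concave $\hat f$. Bringmann and
Cassis~\cite[Theorem~3]{BC} convolve two $\Delta$-near concave integer
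sequences of length at most $m$, for $\Delta\ge1$, in $O(m\Delta)$ time up to
factors polylogarithmic in $m$ and in the largest absolute entry.

\begin{theorem}\label{small}
Fix a rational $a\in(1/2,1)$. For integer weights in $\{0,\ldots,U\}$, with
$U\ge2$, an optimal alphabetic tree can be found in $nU^{O(1)}\log^{O(1)}n$
time. The exponent of $U$ depends only on $a$.
\end{theorem}

\begin{proof}
Let $h=3+\lfloor\log_r(4U)\rfloor$. An optimal tree has smallest depth
$d\le\log_2n$, and by Lemma~\ref{window}(i) its items of positive weight have
depth at most $d+h$. So do its items of weight zero, since each endpoint of
such an item's cell is $0$, $1$, or an endpoint of the cell of an item of
positive weight.

For a range $I$ and $s,t\in2^{-h}\Z$, let $F_I(s,t)$ be the largest value of a
packing of $I$ in $[s,t)$ that uses only levels $0,\ldots,h$. Gaps are allowed,
and the value is $-\infty$ if there is no such packing. The optimum is then
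\[
\max_{0\le d\le\log_2n}a^dF_{\{1,\ldots,n\}}(0,2^d).
\]
For adjacent ranges, $F_{I\cup J}=F_I\otimes F_J$, where the product is taken
over the grid $2^{-h}\Z$.

Fix grid points $s,t\in[0,1)$ and put $f(m)=F_I(s,t+m)$. This sequence is
finite exactly from some index $m_0\ge0$ onward. It is nondecreasing, and it
equals $w(I)$ for $m\ge|I|+2$. As in \eqref{residue}, we can therefore compute
$F_{I\cup J}$ by $8^h$ convolutions of such sequences, each restricted to
$O(|I|+|J|)$ finite terms. We claim that $f$ is $2^{h+2}U$-near concave on
$m\ge m_0$. Let $\hat f$ be its least concave majorant there.

We first bound the slopes of $\hat f$. Packing every item at level $h$ shows
that $f(m_0)\ge a^hw(I)$ and $t+m_0-s<|I|2^{-h}+1$. An item at a level less
than $h$ uses at least $2^{-h}$ more space and adds at most $U$ more value.
Thus, for $m>m_0$,
\[
f(m)-f(m_0)\le2^hU(m-m_0+1)\le2^{h+1}U(m-m_0).
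\]
So all slopes of $\hat f$ lie in $[0,2^{h+1}U]$.

Now let $m_1<m<m_2$, where $m_1$ and $m_2$ are consecutive indices at which
$f=\hat f$. Let $g$ be the affine function that agrees with $f$ at $m_1$ and
$m_2$, and let $\lambda$ be its slope. Then $f\le g$ everywhere, and
$\hat f(m)=g(m)$. If $\lambda=0$, monotonicity gives $f(m)=g(m)$, so assume
$\lambda>0$.

Take packings $A$ and $B$ attaining $f(m_1)$ and $f(m_2)$. In each, push the
cells in turn as far left as possible without changing their levels. Let
$\sigma_k$ and $\tau_k$ be the right endpoints of their $k$th cells, with
$\sigma_0=\tau_0=s$, and put $D_k=\tau_k-\sigma_k$. Both endpoint sequences
increase in steps less than $2$, so $|D_{k+1}-D_k|<2$. Since
$f(m_2-1)\le g(m_2-1)<f(m_2)$, packing $B$ ends after $t+m_2-1$. Hence
$D_{|I|}>m_2-m_1-1\ge m-m_1$. As $D_0=0$, some $k$ satisfies
\[
m-m_1-2<D_k\le m-m_1 .
\]

Form two new packings. The first consists of the first $k$ cells of $B$,
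followed by the remaining cells of $A$ translated by $\lceil D_k\rceil$. It
fits in $[s,t+m)$. The second consists of the first $k$ cells of $A$, followed
by the remaining cells of $B$ translated by $-\lfloor D_k\rfloor$. It fits in
$[s,t+m_2-\lfloor D_k\rfloor)$, so its value is at most
$g(m_2-\lfloor D_k\rfloor)$. The two values add up to $g(m_1)+g(m_2)$.
Therefore
\[
f(m)\ge g(m_1+\lfloor D_k\rfloor)\ge g(m)-2\lambda\ge\hat f(m)-2^{h+2}U,
\]
which proves the claim.

After multiplication by $q^h$, the sequences are integral and $\Delta$-near
concave with $\Delta=2^{h+2}q^hU=U^{O(1)}$. Also $8^h=U^{O(1)}$. Compute the
tables of single items directly, and combine them along a balanced binary
subdivision of $\{1,\ldots,n\}$. By~\cite{BC}, each of the $O(\log n)$ rounds
takes $nU^{O(1)}\log^{O(1)}n$ time. Scanning the stored tables recovers an
optimal packing, and contraction turns it into an optimal tree, within the same
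bound.
\end{proof}

\section{Hard Instances and Bounds}\label{sec:hard}

We now encode a convolution problem in a single tree, for any fixed rational
$a\in(1/2,1)$. We begin with weights that have many optimal trees, all of a
simple form. A perturbation then chooses among them.

Consider a sequence of $N\ge2$ \emph{large} items of weight $1$ and some
\emph{small} items of weight $\kappa=(1-a)/a$, with no two small items
adjacent. Write $N=2^d+\mu$ with $0\le\mu<2^d$.

\begin{definition}
An \emph{atom} is a large item together with $j\in\{0,1,2\}$ small items
adjacent to it. A tree is \emph{regular} if the items are partitioned into
atoms, each forming a subtree, such that $2\mu$ of these subtrees form sibling
pairs at depth $d+1$ and the others are rooted at depth $d$. The \emph{state}
of an atom is $(j,k)$, where $k=1$ for the $2\mu$ \emph{paired} atoms and $k=0$
for the others.
\end{definition}

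Every partition into atoms, with every choice of $\mu$ disjoint pairs of
adjacent atoms, occurs in a regular tree. The large item of an atom in state
$(j,k)$ has depth $d+j+k$.

\begin{lemma}\label{regular}
For these weights, the optimal trees are exactly the regular trees.
\end{lemma}

\begin{proof}
By induction on the number of leaves, every tree satisfies
$\sum_ia^{l(i)}=1+(2a-1)\sum_va^{\operatorname{depth}(v)}$, where $v$ ranges
over the internal nodes. A small item at depth $l$ lowers the value by
$(1-\kappa)a^l=(2a-1)a^{l-1}$, which cancels the term of its parent. Distinct
small items have distinct parents. So the value of the tree is
\begin{equation}\label{base}
V_0=1+(2a-1)\sum_{v\in\mathcal B}a^{\operatorname{depth}(v)},
\end{equation}
where $\mathcal B$ consists of the $N-1$ internal nodes with no small item as a
child.

At most $2^e$ nodes have depth $e$. The sum in \eqref{base} is therefore at
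most $\sum_{e<d}(2a)^e+\mu a^d$. Equality holds exactly when $\mathcal B$ has
$2^e$ nodes at each depth $e<d$ and $\mu$ nodes at depth $d$, as it does in a
regular tree. Conversely, suppose equality holds. Then $N$ subtrees hang from
$\mathcal B$. None is a single small item, so each contains a large item, and
hence exactly one. These subtrees are atoms, and the tree is regular.
\end{proof}

\begin{theorem}\label{hard}
Fix a rational $a\in(1/2,1)$. Let $A_1,A_2,A_3$ be integer sequences indexed by
$0,\ldots,m$, with entries of absolute value at most $Z$, where $m,Z\ge1$. Let
$\mu\in\{0,\ldots,3m\}$. With $O(m)$ arithmetic operations one can construct
$O(m)$ positive integer weights, bounded by $(2mZ)^{O(1)}$, with the following
property. From any optimal alphabetic tree for them, one can read off in $O(m)$
time a triple that minimizes
\[
A_1[s_1]+A_2[s_2]+A_3[s_3]\qquad\text{subject to}\qquad s_1+s_2+s_3=\mu .
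\]
\end{theorem}

\begin{proof}
\emph{The items.} Denote a small item by $\ip$, and use three kinds
$\ix,\iy,\iz$ of large item. A \emph{stretch} is the sequence
\[
\iz\,\ip\,\ix\,\ix\;(\ip\,\iy\,\ip\,\ix\,\ix)^m .
\]
Two adjacent items $\ix\,\ix$ are \emph{twins}. The $m+1$ sets of twins in a
stretch are numbered $0,\ldots,m$. Let $d$ be least with $2^d\ge9m+9$.
Concatenate three stretches, and append copies of $\iz$ until there are
$2^d+\mu$ large items. The total number of items is $n=O(m)$, and $\mu<2^d$.

Small items keep weight $\kappa$. Large item $i$ receives weight
$1+\varepsilon\delta_i$, where $\delta_i\in[0,3]$ is chosen below and
\[
\varepsilon=\frac{q^{-H}}{4n},\qquad H=\lceil\log_2n+3+\log_r(8/\kappa)\rceil .
\]
All weights lie in $[\kappa,2]$, so optimal trees have height at most $H$ by
Lemma~\ref{window}(i). Regular trees have height at most $d+3\le H$. For trees
of height at most $H$, the unperturbed value \eqref{base} is a multiple of
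$q^{-H}$. The perturbation adds a nonnegative amount less than $q^{-H}$. By
Lemma~\ref{regular}, the optimal trees are thus the regular trees that maximize
$\sum_i\delta_ia^{j_i+k_i}$, where $(j_i,k_i)$ is the state of the atom of
large item $i$.

\emph{Charges.} Put
\[
\eta=\frac{1-a}{10},\qquad\rho=1-\eta,\qquad\theta=a+\eta,\qquad
\varphi(e)=\frac{1-a^e}{1-a}.
\]
The \emph{charge} of an atom with coefficient $\delta$ and state $(j,k)$ is
$\delta\varphi(j+k)-\rho j-\theta k$. Both $\sum_ij_i$ and $\sum_ik_i$ are the
same in all regular trees. Hence the optimal trees are the regular trees of
least total charge.

For the moment take $\delta=1$ for $\ix$, $\delta=2\rho/(1+a)$ for $\iy$, and
$\delta=3$ for $\iz$. Only $\iy$ can have $j=2$. Using $\rho+\theta=1+a$,
$\rho-\theta=8\eta$ and $\eta<1/20$, we obtain the following charges.
\[
\begin{array}{c|cccccc}
(j,k)&(0,0)&(1,0)&(2,0)&(0,1)&(1,1)&(2,1)\\\hline
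\ix&0&\eta&&9\eta&0&\\
\iy&0&>4\eta&0&>8\eta&8\eta&>-7\eta\\
\iz&0&>1&&>1&>1&
\end{array}
\]
In the row of $\iy$, state $(1,0)$ has charge $10\eta\rho/(1+a)$, state $(0,1)$
has charge $2\rho/(1+a)-\theta>\rho-\theta$, and state $(2,1)$ has charge
\[
\frac{2a^2\rho}{1+a}-\theta=-\frac{a(10+2a)}{1+a}\,\eta-\eta>-7\eta .
\]
An atom $\iy$ in state $(2,1)$ is paired with an $\ix$ of the same stretch.
It has taken the only small item adjacent to that $\ix$, which is therefore in
state $(0,1)$. We count these two atoms as one unit, of charge greater than
$2\eta$. With this convention no charge is negative.

\emph{The cheapest configurations.} For $0\le s\le m$, say that a stretch has
\emph{form $s$} if:
\begin{itemize}
\item twins numbered below $s$ are paired with each other, both in state
$(1,1)$;
\item the twins numbered $s$ are in states $(1,0)$ and $(0,0)$, in that order;
\item every $\iy$ after these twins is in state $(2,0)$;
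\item all other atoms of the stretch are in state $(0,0)$.
\end{itemize}
Form $s$ assigns each small item of the stretch to exactly one atom, contains
$s$ pairs, and has charge $\eta$.

We claim that a stretch of charge less than $2\eta$ has one of these forms. In
such a stretch, $\iz$ is in state $(0,0)$, and each $\iy$ is in state $(0,0)$
or $(2,0)$. Each $\ix$ is in state $(0,0)$ or $(1,1)$, except that at most one
is in state $(1,0)$. Follow the value of $j$ along the items $\ix$. It is $1$
at the first, because $\iz$ does not take the first small item. It is $0$ at
the last, which has no small neighbor and so is in state $(0,0)$. It does not
change across a $\iy$, because $\iy$ takes both of its small neighbors or
neither.

The atoms $\iy$ and $\iz$ and the last $\ix$ are unpaired, so an $\ix$ can be
paired only with its twin. Twins thus have the same $k$. They also have the
same $j$, unless one of them is in state $(1,0)$. It follows that $j$ changes
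exactly once, from $1$ to $0$, at twins in states $(1,0)$ and $(0,0)$. This
determines all other states and proves the claim.

Consequently, a regular tree has total charge $3\eta$ if its stretches have
forms $s_1,s_2,s_3$ and the appended copies of $\iz$ are unpaired. Such a tree
exists exactly when $s_1+s_2+s_3=\mu$. Every other regular tree has total
charge at least $4\eta$.

\emph{Inserting the sequences.} Let $\varepsilon'=\eta/(25mZ)$. For
$b\in\{1,2,3\}$ and $0\le i<m$, add $\varepsilon'(A_b[i+1]-A_b[i])$ to the
coefficient $\delta$ of the second twin numbered $i$ in stretch $b$. All
coefficients remain in $[0,3]$. The total charge of any regular tree changes by
at most $3m\cdot2Z\varepsilon'\cdot2<\eta/2$ in absolute value. So the minimum
is still attained only by trees that previously had charge $3\eta$.

In form $s$, the second twin numbered $i$ has $\varphi(j+k)=1+a$ if $i<s$, and
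$\varphi(j+k)=0$ otherwise. The additions telescope, and a tree with forms
$s_1,s_2,s_3$ now has total charge
\[
3\eta+\varepsilon'(1+a)\sum_{b=1}^3\bigl(A_b[s_b]-A_b[0]\bigr).
\]
An optimal tree therefore has a minimizing triple of forms. The index $s_b$ is
the number of second twins in stretch $b$ at depth $d+2$. Finally,
$q^H=n^{O(1)}$, so multiplying by a common denominator gives positive integer
weights bounded by $(2mZ)^{O(1)}$.
\end{proof}

Theorems~\ref{main} and~\ref{hard} tie the complexity of the problem to that of
convolution from both sides. Let $\gamma^*$ be the infimum of all $\gamma$ such
that, for every fixed $k$, integer sequences of length $n$ with entries of
absolute value at most $n^k$ can be convolved deterministically in
$O(n^\gamma)$ time. Define $\beta_a^*$ in the same way for finding an optimal
alphabetic tree with integer weights at most $n^k$.

\begin{corollary}
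For every rational $a\in(1/2,1)$,
\[
2\gamma^*-2\;\le\;\beta_a^*\;\le\;\gamma^*\;\le\;1.99975 .
\]
\end{corollary}

\begin{proof}
The two upper bounds are Theorem~\ref{main}(ii) and \eqref{convtime}. For the
lower bound, suppose optimal trees can be found in $O(n^\beta)$ time. Given
sequences $A,B,C$ indexed by $0,\ldots,m$, apply Theorem~\ref{hard} with
$A_1=-A$, $A_2=-B$, $A_3[s]=C[m-s]$ and $\mu=m$. The minimum is nonnegative
exactly when $A[i]+B[j]\le C[i+j]$ for all $i+j\le m$. So this condition can be
tested in $O(m^\beta)$ time. Cygan et al.~\cite[Theorem~7]{CMWW} show that a
test running in time $T(m)$ yields convolution in time $nT(\sqrt n)$, up to
factors polylogarithmic in $n$ and in the largest absolute entry. Convolution
then takes $n^{1+\beta/2}\log^{O(1)}n$ time, so $\gamma^*\le1+\beta/2$.
\end{proof}

\end{document}
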